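\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Confidence Sets That Compete With Ill-Conditioned Ellipsoids\\ via Recursive Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given samples from an arbitrary distribution on $\R^d$, we want a set of prescribed probability whose volume is close to that of the best ellipsoid of condition number $\beta$. When a constant fraction of the mass lies outside that ellipsoid, the best published polynomial-time algorithm loses a factor $O(\beta)^{\Theta(d)}$ in volume.

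We reduce this loss to a polynomial. For every fixed slack in coverage, our algorithm has sample size, running time and volume ratio $(\beta d)^{O(1)}$, with an exponent that does not depend on $\beta$. In particular, it is efficient for ellipsoids of polynomially large condition number. It works at every coverage level and outputs a union of ellipsoids. The algorithm splits the data recursively along quadratic polynomials of large variance. Our main structural result is that any such recursion produces a cluster of small volume before it has broken the data into too many pieces.
\end{abstract}

\section{Introduction}

Finding a small region that holds most of the mass of a distribution is a basic task in statistics and machine learning. It underlies anomaly detection, level set estimation and conformal prediction~\cite{Pol97,SN06,GSSVa}. In these applications one rarely has a model for the data, so the guarantees should hold for every distribution. One then has to compete with a restricted class of regions. Ellipsoids are the classical choice, since they capture correlations and differences of scale.

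The \emph{condition number} of an ellipsoid is the ratio of its longest axis to its shortest. We call the ellipsoid \emph{$\beta$-conditioned} if this ratio is at most $\beta$. We use the following formulation, due to Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSVa,GSSVb}.

\begin{definition}[Volume ratio]\label{def:ratio}
Let $\DD$ be a distribution on $\R^d$, let $\pi\in(0,1)$ be a coverage level, and let $\gamma>0$ be a slack. A set $U$ achieves \emph{volume ratio} $M$ if $\DD(U)\ge\pi$ and $\vol(U)\le M\vol(E)$ for every $\beta$-conditioned ellipsoid $E$ with $\DD(E)\ge\pi+\gamma$.
\end{definition}

The statistical side of this problem is well understood. It suffices to draw $O(d^2/\gamma^2)$ samples and take the smallest ellipsoid containing the right fraction of them. This is Rousseeuw's minimum volume ellipsoid estimator~\cite{Rou85}, which is NP-hard to compute~\cite{Ber06}.

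Approximation algorithms appeared only recently. For balls ($\beta=1$), \cite{GSSVa} obtain volume ratio $\exp(d^{1/2+o(1)})$. For general $\beta$, \cite{GSSVb} show that if a $\beta$-conditioned ellipsoid has mass $1-\alpha$, then one can find an ellipsoid of mass $1-O(\alpha/\eta)$ whose volume is larger by a factor of at most $(4\beta)^{2\eta(d+1)}$. This requires $\alpha$ to be small, and the factor is exponential in $d$ whenever $\alpha$ is a constant. They also prove that a loss of $\beta^{\Omega(d)}$ is unavoidable under the Small-Set Expansion conjecture, if the output must be a single ellipsoid and the slack is a small enough constant.

Definition~\ref{def:ratio} allows other outputs, so this hardness result does not close the problem. The case of large $\beta$ matters most, because this is where ellipsoids are far smaller than balls. Indeed, \cite{GSSVb} suggest thinking of $\beta$ as a large constant or a polynomial in $d$. This leads to the following question:
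\begin{quote}\it
Can an algorithm that runs in time polynomial in $d$ and $\beta$ avoid an exponential loss in volume?
\end{quote}
\emph{We show that it can, and that the loss can be made polynomial.}

\subsection{Overview of Results and Contributions}

Throughout, $d\ge2$, $\beta\ge1$ and $0<\gamma<1/2$. Our main result is the following.

\begin{theorem}\label{thm:main}
There are $M=(\beta d/\gamma)^{O(\gamma^{-5})}$ and a randomized algorithm with the following guarantee. Given $\pi,\gamma,\beta$ and $\poly(M)$ samples from an arbitrary distribution on $\R^d$, it runs in time $\poly(M)$. With probability at least $0.99$, it outputs a union of at most $M$ ellipsoids that achieves volume ratio $M$.
\end{theorem}

The works \cite{GSSVa,GSSVb} report the $d$-th root of the volume ratio. On that scale, for constant coverage and slack, Theorem~\ref{thm:main} improves $O(\beta)^{\Theta(1)}$ to $\exp(O(\log(\beta d)/d))$. This is $1+O(\log d/d)$ for all $\beta\le\poly(d)$. There is a price. The earlier algorithms output one ellipsoid and use $O(d^2/\gamma^2)$ samples, whereas our exponent grows with $1/\gamma$.

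The core of the proof is a guarantee for a single ellipsoid. It keeps the optimal volume up to a constant factor and gives up coverage instead.

\begin{theorem}\label{thm:single}
Suppose we are given $n$ points and a number $V$, and that some $\beta$-conditioned ellipsoid of volume $V$ contains $\gamma n$ of the points. In time $\poly(n,d,\log(\beta/\gamma))$, with probability at least $0.99$, we can find an ellipsoid of volume at most $8V$ that contains at least $(\beta d/\gamma)^{-O(\gamma^{-5})}\,n$ of them.
\end{theorem}

Because $\beta$ may be large, our method also applies to thin neighborhoods of subspaces. We obtain a form of robust subspace recovery in which the inliers may be a small minority and nothing is assumed about how the inliers or the outliers are distributed.

\begin{corollary}\label{cor:subspace}
Let $\eta,\zeta\in(0,1)$ and $\tau=(\zeta/(4\sqrt d))^{1/\eta}$. Given $k<d$ and $n$ points in the unit ball, in randomized polynomial time we can find $(d/(\zeta\gamma))^{O(\gamma^{-5}/\eta)}$ affine subspaces of dimension at most $k+\eta d$ with the following property. For every $k$-dimensional linear subspace $W$, all but at most $\gamma n$ of the points within distance $\tau$ of $W$ lie within distance $\zeta$ of one of them.
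\end{corollary}

We now describe the proof. Let $L\approx\log(\beta d)$, and treat $\gamma$ as a constant. We fit a Gaussian to the current cluster. Suppose that its log-likelihood on the inliers falls short by $\ell$ of the value that the unknown ellipsoid offers. One direction can account for a shortfall of about $L$ while changing the normalized second moments by only a constant. So we can only guarantee a discrepancy of size $\ell/L$ in the second moments. We turn this discrepancy into a split of the cluster that gains $\Omega(\ell/L)$ in log-likelihood per unit of entropy.

By this accounting, halving $\ell$ costs entropy $O(L)$. About $\log d$ halvings are needed, so we would end with clusters of quasi-polynomially small mass.

To do better, we observe that \emph{the same splits also help the competitor}. A split either separates inliers from outliers, which cannot happen often, or lets us improve on the unknown ellipsoid inside one of the parts. These improvements persist as $\ell$ decreases. After total entropy $O(L)$, they reach the order of the current $\ell$ in some cluster. That cluster then contains a competitor so good that the discrepancy stays $\Omega(\ell/L)$ until the entire shortfall is gone. This takes only $O(L)$ more entropy.

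\subsection{Related Work}

The closest works are \cite{GSSVa,GSSVb}, discussed above. The first also builds unions of sets greedily, as we do. The second derives a worst-case guarantee for subspace recovery from a volume guarantee, and our proof of Corollary~\ref{cor:subspace} follows that route. Their result returns a single subspace and needs a small fraction of outliers. Hardt and Moitra~\cite{HM13} give algorithms for subspace recovery under a general position assumption, together with evidence of worst-case hardness.

We use several ideas from algorithmic robust statistics, where the inliers satisfy distributional assumptions. Recursive splitting along polynomials of large variance, analyzed by the potential $|T|^2/|S|$, comes from the multifilter of \cite{DKS18}. It is used with quadratics for list-decodable covariance estimation in \cite{DKLPP23}. The landscape analysis of \cite{CDGS20} shows that a poor solution exposes points with well-separated values of one statistic, and derives an improving move from the separation. Our Lemmas~\ref{lem:visible}, \ref{lem:gain} and~\ref{lem:tails} follow this pattern.

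To find the quadratics we use a version of the little noncommutative Grothendieck inequality~\cite{Pis78}, whose algorithmic form is due to \cite{NRV14}. We need an extra Frobenius norm constraint, so we include a proof by the standard truncation method (see, e.g.,~\cite{HM07}).

\subsection{Roadmap}

Section~\ref{sec:prelim} replaces ellipsoids by Gaussian scores and records their basic properties. Section~\ref{sec:struct} defines splitting trees and proves that each one has a large node of small volume. Section~\ref{sec:algo} builds such trees efficiently and derives the results above. Section~\ref{sec:disc} lists open questions.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\omega_d$ for the volume of the unit ball. Sets of data points are multisets. The mean and variance over a uniformly random point of $S$ are $\avg_S$ and $\Var_S$. Running times count operations on real numbers.

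\paragraph{Framework.}
In this section and the next, $E^\star$ is an ellipsoid of volume at most $V$ whose semi-axes lie in $[d,\beta d]$. Every $\beta$-conditioned ellipsoid has such semi-axes after rescaling. Note that $V\ge\omega_dd^d$. All point sets have diameter at most $\Delta=4\beta d$. We set
\[
L=\ln(70\beta^2d^2/\gamma),\qquad \delta=\gamma/32 .
\]
Each of $2(1+\Delta^2)$, $4L$ and $70/\gamma$ is at most $e^L$.

For a Gaussian $p$ with mean $\mu$ and inverse covariance $P\succ0$, let $E_p=\{x:(x-\mu)^\top P(x-\mu)\le d\}$. The \emph{score} of a point $x$ under $p$ is
\[
f_p(x)=\tfrac12\left[(x-\mu)^\top P(x-\mu)+\tr P-d-1\right]+\ln\frac{\vol(E_p)}{V}.
\]
Up to an additive constant that depends on neither $p$ nor $x$, we have
\begin{equation}\label{eq:smooth}
f_p(x)=-\E_{\xi\sim\mathcal N(0,I)}\ln p(x+\xi).
\end{equation}
In particular, $f_p(x)$ is smooth and convex in the natural parameters $(P,P\mu)$.

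Write $E^\star=E_{p^\star}$. The inverse covariance of $p^\star$ is at most $I/d$, so its trace is at most $1$. Hence
\begin{equation}\label{eq:target}
f_{p^\star}(x)\le0\qquad\text{for all }x\in E^\star .
\end{equation}

Let $w$ be nonnegative weights on a point set, not all zero. By \eqref{eq:smooth}, the unique minimizer of $\sum_xw_xf_p(x)$ is the Gaussian with the same first two moments as $x+\xi$, where $x$ is drawn proportionally to $w$. We call it the \emph{fit} $q_w$. Its covariance is the weighted empirical covariance plus $I$, so it lies between $I$ and $(1+\Delta^2)I$. For uniform weights on $S$ we write $q_S$, and we define
\begin{equation}\label{eq:cost}
\cost(S)=\min_p\avg_Sf_p=\ln\frac{\vol(E_{q_S})}{V}-\frac12 .
\end{equation}
Our goal is to find a large set of constant cost.

\paragraph{Background on Quadratics and Tilting.}
For a Gaussian $p$, let $z_p(x)=(P^{1/2}(x-\mu),\,1)\in\R^{d+1}$. Then $\E_p[z_pz_p^\top]=I$.

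\begin{definition}
A polynomial $h$ is \emph{$r$-bounded for $p$} if, up to an additive constant, $h=z_p^\top Bz_p$ for a symmetric matrix $B$ with $\|B\|\le1$ and $\|B\|_F^2\le r$.
\end{definition}

If such a polynomial separates two sets, then $p$ can be improved at every point of one of them.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $h$ be $r$-bounded for $p$, and suppose that $\min_{O_+}h-\max_{O_-}h\ge ur$ with $u>0$. Then for some $O\in\{O_+,O_-\}$ there is a Gaussian $p'$ such that
\[
f_{p'}(x)\le f_p(x)-\tfrac1{32}\,r\,u\min(u,1)\qquad\text{for all }x\in O .
\]
\end{lemma}
\begin{proof}
In the standardized coordinates $z$ of $p$, we have $h=z^\top Az+b^\top z+\text{const}$, where $\|A\|\le1$ and $\|A\|_F^2+\|b\|^2/2\le r$. Rotate so that $A$ is diagonal with entries $a_i$. For $|t|\le1/4$, the density $p_t\propto p\,e^{th}$ is Gaussian, and
\[
\ln\E_pe^{t(h-\E_ph)}=\sum_i\Big(-\tfrac12\ln(1-2ta_i)-ta_i+\frac{t^2b_i^2}{2(1-2ta_i)}\Big)\le2t^2\|A\|_F^2+t^2\|b\|^2\le2t^2r .
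\]
The function $\E_\xi h(x+\xi)-\E_ph$ equals $h(x)-m$ for a constant $m$. So \eqref{eq:smooth} gives
\[
f_{p_t}(x)\le f_p(x)-t(h(x)-m)+2t^2r .
\]
Either $h-m\ge ur/2$ on $O_+$, or $h-m\le-ur/2$ on $O_-$. Take $t=\pm\min(u,1)/8$ with the matching sign. On that set the score drops by at least $|t|r(u/2-2|t|)\ge|t|ru/4$.
\end{proof}

Boundedness passes from the fit of a set to the fit of any large part of it, however ill-conditioned that part is.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $w\in[0,1]^S$ have total weight at least $\kappa|S|$, where $\kappa>0$. If $h$ is $r$-bounded for $q_S$, then $\kappa h$ is $r$-bounded for $q_w$.
\end{lemma}
\begin{proof}
Let $z=z_{q_S}$, and let $J$ be the matrix with $z=Jz_{q_w}$. Put $Z_x=\E_\xi[z(x+\xi)z(x+\xi)^\top]\succeq0$. Since fits match first and second moments,
\[
JJ^\top=\E_{q_w}[zz^\top]=\frac{\sum_xw_xZ_x}{\sum_xw_x}\preceq\frac1\kappa\avg_SZ_x=\frac1\kappa I .
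\]
If $h$ has matrix $B$ for $q_S$, then $\kappa h$ has matrix $\kappa J^\top BJ$ for $q_w$. Its spectral and Frobenius norms are at most those of $B$.
\end{proof}

\section{Structural Result: Any Splitting Tree Has a Large Node of Small Cost}\label{sec:struct}

In this section we describe the allowed ways to split a cluster, and we show that every recursion that obeys them succeeds. Computation is postponed to Section~\ref{sec:algo}.

A \emph{level} is a number $2^{-j}e^L$, where $j\ge0$ is an integer. For a level $\ell$, let $r_\ell=\ell/(4L)$. A level $\ell>1$ is \emph{visible} at a set $S$ if some $h$ that is $r_\ell$-bounded for $q_S$ has $\Var_S(h)\ge\delta r_\ell^2$.

For a level $\ell>1$, a \emph{tail split of strength $\ell$} partitions $S$ into two \emph{tails} $O_+,O_-$ of equal size $\eps|S|>0$ and a remainder. The remainder must be empty or have size at least $|S|/3$. Moreover, some $h$ that is $r_\ell$-bounded for $q_S$ must satisfy
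\begin{equation}\label{eq:gap}
\min_{O_+}h-\max_{O_-}h\ \ge\ \frac{\sqrt\gamma}{70}\,\eps^{-1/3}\,r_\ell .
\end{equation}

\begin{definition}[Splitting tree]\label{def:tree}
Each node of a splitting tree is a nonempty point set $S$ with a level $\ell(S)$. The root has level $e^L$. Each node obeys the first of the following rules that applies.
\begin{enumerate}
\item If $\cost(S)\le1$, then $S$ is a leaf. We call it \emph{terminal}.
\item If at least $\delta|S|$ points of $S$ have $f_{q_S}\le\ell(S)/2$, then $S$ undergoes a \emph{level split}. One child consists of $\lceil\delta|S|\rceil$ such points and has level $\ell(S)/2$. The other child is the rest of $S$ and has level $\ell(S)$.
\item Otherwise, $S$ is a leaf or undergoes a tail split, whose nonempty parts become children of level $\ell(S)$. If some level is visible at $S$, then $S$ must be split, with strength at least the largest visible level.
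\end{enumerate}
\end{definition}

Singletons are terminal, since $V\ge\omega_dd^d$. Hence the second child of a level split has at least $|S|/2$ points.

\begin{theorem}[Any splitting tree succeeds]\label{thm:struct}
Suppose that the root $S_0$ has diameter at most $\Delta$ and that $|S_0\cap E^\star|\ge\gamma|S_0|$. Then every splitting tree on $S_0$ has a terminal node with at least $e^{-O(L/\gamma^5)}|S_0|$ points.
\end{theorem}

The proof has two steps. Call a node $S$ \emph{rich} if there is a Gaussian $p$ such that at least $\gamma|S|/8$ points of $S$ have $f_p\le-\ell(S)/2$. In view of \eqref{eq:target}, such a node contains a competitor that beats the guarantee of $p^\star$ by a margin comparable to the level. The algorithm never needs to recognize rich nodes.

\begin{lemma}[Reaching a rich node]\label{lem:stage1}
In the setting of Theorem~\ref{thm:struct}, some terminal or rich node has at least $e^{-O(L/\gamma^5)}|S_0|$ points.
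\end{lemma}

\begin{lemma}[Finishing from a rich node]\label{lem:stage2}
The subtree of any rich node $S_1$ contains a terminal node with at least $e^{-O(L/\gamma^5)}|S_1|$ points.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Take the node given by Lemma~\ref{lem:stage1}. If it is not terminal, apply Lemma~\ref{lem:stage2} to it.
\end{proof}

We first analyze a single split, then show how to add up the effects of many splits, and finally prove the two lemmas.

\subsection{The Effect of One Split}

We begin by noting that every node satisfies
\begin{equation}\label{eq:invariant}
\cost(S)\le\ell(S).
\end{equation}
In fact, some Gaussian has score at most $\ell(S)$ at every point of $S$. At the root this holds because $f_{q_{S_0}}\le\Delta^2/2+(d/2)\ln(1+\Delta^2)\le e^L$, and both kinds of split preserve the property. In particular, non-terminal nodes have level greater than $1$.

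The next lemma says that a shortfall in score on a large subset makes a level visible. This is where the condition number enters, and it enters only through its logarithm.

\begin{lemma}[A shortfall is visible]\label{lem:visible}
Let $T\subseteq S$ with $|T|\ge\delta|S|$, and let $\ell>1$ be a level. If $\avg_Tf_{q_S}-\cost(T)\ge\ell/2$, then $\ell$ is visible at $S$.
\end{lemma}
\begin{proof}
Let $z=z_{q_S}$. Let $m$ and $\Sigma$ be the mean and covariance of $q_T$ in the standardized coordinates of $q_S$. Then
\[
N:=\E_{q_T}[zz^\top]=\begin{pmatrix}\Sigma+mm^\top&m\\m^\top&1\end{pmatrix}.
\]
Let $s_1,\dots,s_{d+1}$ be the eigenvalues of $N$. By \eqref{eq:smooth} and moment matching, $\avg_Tf_{q_S}-\cost(T)$ is the Kullback--Leibler divergence $\mathrm{KL}(q_T\|q_S)$. Since $\det N=\det\Sigma$, the hypothesis becomes
\begin{equation}\label{eq:kl}
\sum_i(s_i-1-\ln s_i)\ge\ell .
\end{equation}

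The diagonal blocks of $N^{-1}$ are $\Sigma^{-1}$ and $1+m^\top\Sigma^{-1}m$. Both fits have covariance between $I$ and $(1+\Delta^2)I$, and their means are within distance $\Delta$. So each block has norm at most $1+\Delta^2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $s_i\ge e^{-L}$ for all $i$.

Let $\psi(t)=\min(t^2,|t|)$. For $s\ge1/2$ we have $s-1-\ln s\le\psi(s-1)$. For $e^{-L}\le s\le1/2$ we have $s-1-\ln s\le L\le4L\,\psi(s-1)$. Therefore \eqref{eq:kl} gives $R:=\sum_i\psi(s_i-1)\ge r_\ell$.

Obtain $B_0$ from $N-I$ by clipping its eigenvalues to $[-1,1]$. Then $\|B_0\|\le1$, $\|B_0\|_F^2\le R$ and $\tr(B_0(N-I))=R$. The polynomial $h=\sqrt{r_\ell/R}\;z^\top B_0z$ is $r_\ell$-bounded for $q_S$. Smoothing by $\xi$ changes a quadratic only by a constant, so
\[
\avg_Th-\avg_Sh=\E_{q_T}h-\E_{q_S}h=\sqrt{r_\ell R}\ge r_\ell .
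\]
Finally, $\Var_S(h)\ge\frac{|T|}{|S|}(\avg_Th-\avg_Sh)^2\ge\delta r_\ell^2$.
\end{proof}

For a node $S$ that is split, define the \emph{entropy} of the split by
\[
H(S)=\sum_{S'\text{ child of }S}|S'|\ln\frac{|S|}{|S'|}.
\]
A level split has $H(S)\le|S|$. The next lemma shows that a tail split pays for its entropy. It does so for the fit of \emph{every} large part of $S$, including parts that the algorithm does not know. Let $c=1/(2\cdot10^7)$.

\begin{lemma}[A tail split improves every large fit]\label{lem:gain}
Suppose that $S$ undergoes a tail split of strength $\ell$ with tails of size $\eps|S|$. Let $\lambda=\ln(e/\eps)$.
\begin{enumerate}
\item[(a)] We have $\eps\ge e^{-9L}$, $\lambda\le10L$ and $H(S)\le2\lambda\eps|S|$.
\item[(b)] Let $w\in[0,1]^S$ have total weight at least $\gamma|S|/3$. Then there are a tail $O$ and a Gaussian $p'$ such that $f_{p'}\le f_{q_w}-c\gamma^3\ell\lambda/L$ at every point of $O$.
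\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $S$ we have $\|z_{q_S}\|^2\le1+\Delta^2$. So the left side of \eqref{eq:gap} is at most $2(1+\Delta^2)\le e^L$. Also $r_\ell\ge e^{-L}$ and $\sqrt\gamma/70\ge e^{-L}$. Hence $\eps^{-1/3}\le e^{3L}$, which gives the first two bounds. The third follows from $-(1-2\eps)\ln(1-2\eps)\le2\eps$.

(b) By Lemma~\ref{lem:transfer}, $\gamma h/3$ is $r_\ell$-bounded for $q_w$. It separates the tails by $ur_\ell$, where $u=\gamma^{3/2}\eps^{-1/3}/210$. Since $\lambda\le3\eps^{-1/3}$, we have $u\min(u,1)\ge\gamma^3\lambda/(3\cdot210^2)$. Now apply Lemma~\ref{lem:tilt}, and note that $32\cdot4\cdot3\cdot210^2\le1/c$.
\end{proof}

By part (a) and $\delta\ge e^{-L}$, every child in a splitting tree contains at least an $e^{-9L}$ fraction of its parent.

\subsection{From Potentials to Large Nodes}

For a function $\Phi$ on nodes, let $\partial\Phi(S)=\sum_{S'\text{ child of }S}\Phi(S')-\Phi(S)$. Set
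\[
\theta=\frac{c\gamma^4}{16L}.
\]
A bounded potential that grows in proportion to entropy limits how finely the data can be divided.

\begin{lemma}\label{lem:potential}
Fix a node $S_1$, a subset $T\subseteq S_1$ with $|T|\ge2\alpha|S_1|$, and a set of \emph{goal} nodes in the subtree of $S_1$. Call a node $S$ of this subtree \emph{active} if $|T\cap S|\ge\alpha|S|$ and neither $S$ nor any of its children is a goal. Suppose that
\begin{enumerate}
\item[(i)] $0\le\Phi(S)\le3|S|$ at every node of the subtree that is not a goal, and
\item[(ii)] every active node $S$ is split and has $\partial\Phi(S)\ge\theta H(S)$.
\end{enumerate}
Then some goal has at least $\exp(-3/(\alpha\theta)-9L)\,|S_1|$ points.
\end{lemma}
\begin{proof}
Suppose not, and let $K=3/(\alpha\theta)$. Explore the tree downward from $S_1$. Stop at a node $S$ if $|S|<e^{-K}|S_1|$ or $|T\cap S|<\alpha|S|$. Every node that we reach has at least $e^{-K-9L}|S_1|$ points, so it is not a goal. Thus every node at which we do not stop is active, and the stopping nodes partition $S_1$.

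The stopping nodes with $|T\cap S|<\alpha|S|$ together contain fewer than $\alpha|S_1|$ points of $T$. So those with $|S|<e^{-K}|S_1|$ together contain more than $\alpha|S_1|$ points. Telescoping twice,
\[
\alpha K|S_1|<\sum_{S\text{ stopping}}|S|\ln\frac{|S_1|}{|S|}=\sum_{S\text{ expanded}}H(S)\le\frac1\theta\sum_{S\text{ expanded}}\partial\Phi(S)\le\frac{3|S_1|}{\theta}.
\]
This contradicts the choice of $K$.
\end{proof}

In both applications, level splits are paid for by
\[
\Phi_1(S)=\frac{|S|}{2L}\log_2\frac{e^L}{\ell(S)} .
\]
At non-terminal nodes we have $\ell(S)>1$, so $0\le\Phi_1(S)\le|S|$. A tail split has $\partial\Phi_1=0$. A level split has
\begin{equation}\label{eq:levelpay}
\partial\Phi_1(S)\ge\frac{\delta|S|}{2L}\ge\theta H(S).
\end{equation}

\subsection{Reaching a Rich Node}

Let $T=S_0\cap E^\star$ be the set of inliers. We use two more potentials:
\[
\Phi_2(S)=\frac{|T\cap S|^2}{|S|},\qquad
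\Phi_3(S)=\sup_p\sum_{x\in T\cap S}\min\Big(\frac{-f_p(x)}{\ell(S)},\,1\Big).
\]
The first measures how well the inliers have been separated from the other points. The second measures how far below zero their scores can be pushed, in units of the current level. The cap at $1$ stops a few points with very negative scores from dominating it.

Both potentials lie in $[0,|S|]$. For $\Phi_3$, the lower bound follows by taking $p=p^\star$ and using \eqref{eq:target}. Writing $\alpha_S=|T\cap S|/|S|$, we have
\begin{equation}\label{eq:phi2}
\partial\Phi_2(S)=\sum_{S'\text{ child of }S}|S'|(\alpha_{S'}-\alpha_S)^2\ge0 .
\end{equation}

We also have $\partial\Phi_3\ge0$. To see this, fix any Gaussian $p$ for the parent. A child of the same level can use $p$ itself. A child of half the level can use the midpoint $\bar p$ of $p$ and $p^\star$ in natural parameters, because convexity and \eqref{eq:target} give $f_{\bar p}\le f_p/2$ on $T$. This monotonicity across levels is what saves the logarithmic factor in the exponent.

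\begin{proof}[Proof of Lemma~\ref{lem:stage1}]
We apply Lemma~\ref{lem:potential} at the root, with $\alpha=\gamma/2$ and $\Phi=\Phi_1+\Phi_2+\Phi_3$. The goals are the nodes that are terminal or rich. Condition (i) was checked above, and $3/(\alpha\theta)=O(L/\gamma^5)$. It remains to check (ii).

Let $S$ be active, and let $\ell=\ell(S)$. If $S$ undergoes a level split, then \eqref{eq:levelpay} suffices. So assume that rule 3 applies to $S$.

\emph{Step 1: $S$ is split.} Let $T'$ consist of the points of $T\cap S$ with $f_{q_S}>\ell/2$. Since rule 2 does not apply, $|T'|\ge(\gamma/2-\delta)|S|\ge\delta|S|$. By \eqref{eq:target}, $\cost(T')\le0$. So $\ell$ is visible by Lemma~\ref{lem:visible}, and $S$ undergoes a tail split of strength at least $\ell$.

\emph{Step 2: the best competitor is the fit of a large part of $S$.} The supremum defining $\Phi_3(S)$ is attained. Indeed, any $p$ with nonnegative value has $f_p(x)\le|S|\ell$ for each $x\in T\cap S$. This confines $p$ to a compact set, since $\tr P-\ln\det P$ has compact sublevel sets in $\{P\succ0\}$.

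Let $p$ be a maximizer. The objective is concave in the natural parameters. By the first-order optimality condition, there are weights $w_x\in[0,1]$ on $T\cap S$ such that $w_x=1$ whenever $f_p(x)>-\ell$, and
\[
\sum_xw_x\nabla_pf_p(x)=0 .
\]
Since $S$ is not rich, the total weight is at least $(\gamma/2-\gamma/8)|S|\ge\gamma|S|/3$. By convexity, $p$ minimizes $\sum_xw_xf_p(x)$. That is, $p=q_w$.

\emph{Step 3: one of the potentials grows.} Lemma~\ref{lem:gain} gives a tail $O$ and a Gaussian $p'$ such that $H(S)\le2\lambda|O|$ and
\[
-f_{p'}/\ell\ \ge\ -f_p/\ell+g\quad\text{on }O,\qquad\text{where } g=c\gamma^3\lambda/L\le1/2 .
\]
Suppose first that $\alpha_O<\gamma/4$. Then \eqref{eq:phi2} and $\lambda\le10L$ give
\[
\partial\Phi_2(S)\ge\frac{\gamma^2|O|}{16}\ge\frac{\gamma^2H(S)}{320L}\ge\theta H(S).
\]
Suppose instead that $\alpha_O\ge\gamma/4$. The child $O$ is not rich, so at least $\gamma|O|/8$ points of $T\cap O$ have $-f_p/\ell<1/2$. Use $p'$ for the child $O$ and $p$ for the other children. The term of each of these points increases by at least $g$, and no term decreases. Hence
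\[
\partial\Phi_3(S)\ge\frac{\gamma|O|}{8}\cdot\frac{c\gamma^3\lambda}{L}\ge\theta H(S).
\]
None of the three potentials decreases, so (ii) holds in both cases.
\end{proof}

\subsection{Finishing From a Rich Node}

Below a rich node of level $\ell_1$, the level $\ell_1$ remains visible wherever the better competitor keeps a share of the points. So the rate of progress does not slow down as the cost approaches zero.

\begin{proof}[Proof of Lemma~\ref{lem:stage2}]
We may assume that $S_1$ is not terminal. Let $\ell_1=\ell(S_1)>1$, and let $p_1$ witness that $S_1$ is rich. We apply Lemma~\ref{lem:potential} with $T=\{x\in S_1:f_{p_1}(x)\le-\ell_1/2\}$ and $\alpha=\gamma/16$. The goals are the terminal nodes, and $\Phi=\Phi_1+\Phi_4$, where
\[
\Phi_4(S)=|S|\Big(1-\frac{\cost(S)}{\ell_1}\Big).
\]
By \eqref{eq:invariant}, non-terminal nodes in the subtree have $1<\cost(S)\le\ell_1$. This gives (i). Each child can reuse the fit of its parent, so $\partial\Phi_4\ge0$. Level splits therefore satisfy (ii) by \eqref{eq:levelpay}.

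Now let $S$ be an active node to which rule 3 applies. Let $T'$ consist of the points of $T\cap S$ with $f_{q_S}>\ell(S)/2$. Then $|T'|\ge(\gamma/16-\delta)|S|=\delta|S|$. Moreover, $\avg_{T'}f_{q_S}>0$ and $\cost(T')\le-\ell_1/2$. By Lemma~\ref{lem:visible}, $\ell_1$ is visible at $S$. So $S$ undergoes a tail split of strength at least $\ell_1$.

Apply Lemma~\ref{lem:gain} with $w\equiv1$. Using $p'$ on the tail $O$ and $q_S$ on the other children, we get
\[
\partial\Phi_4(S)\ge|O|\,\frac{c\gamma^3\lambda}{L}\ge\theta H(S).
\]
This proves (ii), and the lemma follows.
\end{proof}

\section{Algorithmic Result: Building Splitting Trees via Semidefinite Programming}\label{sec:algo}

We now show how to compute splitting trees, and we use them greedily (Algorithm~\ref{alg}). Given $s,\beta,V$, a \emph{target} is any ellipsoid of volume at most $V$ whose semi-axes lie in $[s,\beta s]$. We assume that $V\ge\omega_ds^d$, since otherwise there are no targets.

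\begin{algorithm}[h]
\caption{Covering by Recursive Splitting}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a set $X$ of $n$ points in $\R^d$, and parameters $s,\beta,V,\gamma$.
\STATE {\bf Output:} at most $M=(\beta d/\gamma)^{C/\gamma^5}$ ellipsoids, where $C$ is a large universal constant.
\STATE Rescale space (and $V$) so that $s=d$. Let $Y=X$.
\LOOP
\STATE For each $y\in Y$, build a splitting tree with root $\{x\in Y:\|x-y\|\le2\beta d\}$.
\STATE For each terminal node $S$, dilate $E_{q_S}$ about its center by the factor $\sqrt{1+1/d}$.
\STATE If none of these ellipsoids contains at least $n/M$ points of $Y$, then stop.
\STATE Otherwise, output one that does, and remove its points from $Y$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[One union covers all targets]\label{thm:algo}
For any $\nu\in(0,1)$, Algorithm~\ref{alg} can be run in time $\poly(n,d,\log(\beta/(\gamma\nu)))$. It outputs at most $M$ ellipsoids. Each has volume at most $8V$, has semi-axes at least $s/\sqrt d$, and contains at least $n/M$ points of $X$. With probability at least $1-\nu$, every target contains fewer than $\gamma n$ points of $X$ outside their union.
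\end{theorem}

Only rule 3 of Definition~\ref{def:tree} is nontrivial to implement. We do it in two steps: we find a bounded quadratic of nearly maximal variance, and then we cut off its two tails.

\begin{lemma}\label{lem:sdp}
Given $S$ and $r>0$, we can find a polynomial that is $r$-bounded for $q_S$ and whose variance on $S$ is at least $1/16$ of the maximum over all such polynomials. The procedure fails with probability at most $\nu$ and takes time $\poly(|S|,d,\log(1/\nu))$.
\end{lemma}

\begin{lemma}\label{lem:tails}
Let $\ell>1$ be a level. Given $h$ that is $r_\ell$-bounded for $q_S$ and has $\Var_S(h)\ge\delta r_\ell^2/16$, we can find a tail split of strength $\ell$ by sorting.
\end{lemma}

We prove both lemmas in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
To implement rule 3, run Lemma~\ref{lem:sdp} with $r=r_\ell$ for each of the $O(L)$ levels $\ell>1$. Take the largest $\ell$ for which the variance found is at least $\delta r_\ell^2/16$, and apply Lemma~\ref{lem:tails}. If there is no such $\ell$, make the node a leaf. Unless a call to Lemma~\ref{lem:sdp} fails, this produces a splitting tree.

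Each tree has fewer than $2n$ nodes. There are at most $n$ trees per round and at most $n+1$ rounds. This gives the running time, and a union bound lets us assume that no call fails.

Consider a terminal node $S$, and let $q_S$ have parameters $(\mu,P)$. The dilated ellipsoid is $\{x:(x-\mu)^\top P(x-\mu)\le d+1\}$. By \eqref{eq:cost}, its volume is at most $e^{1/2}e^{3/2}V\le8V$. Since $P\preceq I$, its semi-axes are at least $\sqrt d=s/\sqrt d$. The quadratic form has average at most $d$ on $S$. By Markov's inequality, the ellipsoid contains at least $|S|/(d+1)$ points of $S$.

Suppose that some target contains $\gamma n$ points of $Y$, and let $y$ be one of them. The root built from $y$ contains all of these points and has diameter at most $\Delta$. By Theorem~\ref{thm:struct}, one of the dilated ellipsoids contains at least $e^{-O(L/\gamma^5)}\gamma n/(d+1)\ge n/M$ points of $Y$. So the algorithm does not stop while such a target exists. Each output removes at least $n/M$ points, so there are at most $M$ outputs.
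\end{proof}

\subsection{Proofs of the Main Results}

A $\beta$-conditioned ellipsoid of volume $\omega_d\rho^d$ has its semi-axes in $[\rho/\beta,\rho\beta]$. So it is a target for the parameters $(\rho/\beta,\beta^2,\omega_d\rho^d)$. Theorem~\ref{thm:single} follows by running Algorithm~\ref{alg} with these parameters and returning its first ellipsoid.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_0$ be the bound of Theorem~\ref{thm:algo} with $\beta^2$ and $\gamma/4$ in place of $\beta$ and $\gamma$. We regard single points as degenerate ellipsoids. Unions of at most $M_0$ ellipsoids have VC dimension $O(M_0d^2\log M_0)$~\cite{BEHW89}. Draw $n=O(M_0d^2\log(M_0)/\gamma^2)$ samples. By the VC inequality, with probability at least $0.995$, the empirical and true masses of every such union differ by at most $\gamma/4$. We condition on this event.

If a single point has empirical mass at least $\pi+\gamma/4$, we output it. Otherwise, consider all radii
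\[
\rho=2^{-j/d}R,\qquad j=0,1,\dots,\lfloor d\log_2(2\beta)\rfloor,
\]
where $R$ ranges over the nonzero distances between samples. For each radius, run Algorithm~\ref{alg} with parameters $(\rho/\beta,\beta^2,\omega_d\rho^d,\gamma/4)$. Choose $\nu$ so that all runs succeed with probability at least $0.995$. Among the resulting unions of empirical mass at least $\pi+\gamma/4$, output the one with the smallest $\rho$. If there is none, output a ball containing all the samples. In every case the output has true mass at least $\pi$.

It remains to bound the volume when the output is not a single point. Let $E$ be a $\beta$-conditioned ellipsoid with $\DD(E)\ge\pi+\gamma$, and write $\vol(E)=\omega_d\rho_E^d$. Its empirical mass is at least $\pi+3\gamma/4$, so the samples inside it have some diameter $R>0$. Then $\rho_E\ge R/(2\beta)$. If $\rho_E>R$, replace $E$ by the ball of radius $R$ around one of these samples. This ball is smaller and contains all of them. So we may assume that $\rho_E\le R$.

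After a dilation that at most doubles its volume, $E$ is a target in one of the runs. The union from that run has empirical mass at least $\pi+\gamma/2$. Hence our output has volume at most $16M_0\vol(E)$. Take $M=16M_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subspace}]
The points of the unit ball within distance $\tau$ of $W$ lie in the centered ellipsoid with semi-axes $\sqrt2$ along $W$ and $\sqrt2\,\tau$ along $W^\perp$. Apply Theorem~\ref{thm:algo} with $s=\sqrt2\,\tau$, $\beta=1/\tau$ and $V=\omega_d2^{d/2}\tau^{d-k}$.

Replace each output ellipsoid by the affine subspace through its center spanned by its semi-axes longer than $\zeta$. Every point of the ellipsoid is within distance $\zeta$ of this subspace. If the subspace has dimension $m$, then the bounds on the volume and on the semi-axes give
\[
\zeta^m(\tau/\sqrt d)^{d-m}\le8\cdot2^{d/2}\tau^{d-k}.
\]
Hence $\tau^{k-m}\le(4\sqrt d/\zeta)^d=\tau^{-\eta d}$, and so $m\le k+\eta d$.
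\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that, for fixed slack, one can compete with ill-conditioned ellipsoids on arbitrary data in polynomial time and with a polynomial loss in volume. The analysis needs no regularity of the inliers. When they are irregular enough to be broken up by the algorithm, the same irregularity produces a better competitor.

Several questions remain. We prove no lower bound, and we do not know whether a constant volume ratio is achievable in time $\poly(\beta d)$. We have not tried to optimize the exponent $O(\gamma^{-5})$ or its large constant, and it would be interesting to determine the right dependence on the slack. Finally, it is natural to ask whether the additive $\eta d$ in Corollary~\ref{cor:subspace} can be reduced to $\eta k$.

\begin{thebibliography}{DKLPP23}

\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.

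\bibitem[Ber06]{Ber06} T.~Bernholt. Robust estimators are hard to compute. Technical report, Universit\"at Dortmund, 2006.

\bibitem[CDGS20]{CDGS20} Y.~Cheng, I.~Diakonikolas, R.~Ge, and M.~Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. In \emph{ICML}, 2020.

\bibitem[DKLPP23]{DKLPP23} I.~Diakonikolas, D.~M. Kane, J.~C.~H. Lee, A.~Pensia, and T.~Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. In \emph{NeurIPS}, 2023.

\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In \emph{STOC}, 2018.

\bibitem[GSSV25a]{GSSVa} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

\bibitem[GSSV25b]{GSSVb} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

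\bibitem[HM07]{HM07} U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.}, 2007.

\bibitem[HM13]{HM13} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

\bibitem[NRV14]{NRV14} A.~Naor, O.~Regev, and T.~Vidick. Efficient rounding for the noncommutative Grothendieck inequality. \emph{Theory of Computing}, 2014.

\bibitem[Pis78]{Pis78} G.~Pisier. Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants. \emph{J. Funct. Anal.}, 1978.

\bibitem[Pol97]{Pol97} W.~Polonik. Minimum volume sets and generalized quantile processes. \emph{Stochastic Process. Appl.}, 1997.

\bibitem[Rou85]{Rou85} P.~J. Rousseeuw. Multivariate estimation with high breakdown point. In \emph{Mathematical Statistics and Applications}, 1985.

\bibitem[SN06]{SN06} C.~Scott and R.~Nowak. Learning minimum volume sets. \emph{J. Mach. Learn. Res.}, 2006.

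\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:algo}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Let $z=z_{q_S}$, and define a seminorm on symmetric matrices by $|B|^2=\Var_S(z^\top Bz)$. Consider the following relaxation over random symmetric matrices $G$:
\[
\OPT=\max\big\{\E|G|^2\ :\ \E[G^2]\preceq I,\ \ \E\|G\|_F^2\le r\big\}.
\]
The objective and the constraints are linear in the second moments of the entries of $G$, so this is a semidefinite program of size $\poly(d)$. Every fixed $B$ with $\|B\|\le1$ and $\|B\|_F^2\le r$ is feasible. It therefore suffices to find such a $B$ with $|B|^2\ge\OPT/16$. We may assume that $\OPT>0$.

Compute a feasible solution of value at least $0.9\,\OPT$. Realize its second moments by $G=\sum_ig_iB_i$, where the $g_i$ are independent standard normals and the $B_i$ are symmetric. Let $Q=\sum_iB_i^2$, so that $Q\preceq I$ and $\tr Q\le r$. Then
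\[
\E[G^4]=Q^2+\sum_iB_iQB_i+\sum_{i,j}B_iB_jB_iB_j\preceq3Q .
\]
The first two terms are at most $Q$ because $Q\preceq I$. For the third, Cauchy--Schwarz gives $\sum_{i,j}\langle B_jB_iv,B_iB_jv\rangle\le\sum_{i,j}\|B_iB_jv\|^2\le v^\top Qv$ for every vector $v$.

Obtain $\hat G$ from $G$ by clipping its eigenvalues to $[-1,1]$. Since $\max(|t|-1,0)\le t^2/4$ for all real $t$,
\[
\E[(G-\hat G)^2]\preceq\tfrac1{16}\E[G^4]\preceq\tfrac3{16}Q .
\]
So $\frac4{\sqrt3}(G-\hat G)$ is feasible for the relaxation, and $\E|G-\hat G|^2\le\frac3{16}\OPT$. By the triangle inequality,
\[
\E|\hat G|^2\ge\big(\sqrt{0.9}-\sqrt3/4\big)^2\,\OPT\ge\OPT/4 .
\]

Let $Z=\max(1,\|\hat G\|_F^2/r)$ and $B=\hat G/\sqrt Z$. Then $\|B\|\le1$ and $\|B\|_F^2\le r$ always hold. In particular, $|\hat G|^2\le Z\cdot\OPT$. We have $\E Z\le2$, and $\E Z^2\le4$ because $\E\|G\|_F^4\le3r^2$. Let $\mathcal A$ be the event that $|B|^2\ge\OPT/16$. Then
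\[
\frac{\OPT}{8}\le\E\Big[|\hat G|^2-\frac{Z\cdot\OPT}{16}\Big]\le\OPT\cdot\E[Z\,\mathbf 1_{\mathcal A}]\le2\,\OPT\sqrt{\Pr[\mathcal A]} .
\]
Hence $\Pr[\mathcal A]\ge1/256$. We draw $O(\log(2/\nu))$ independent copies of $B$ and keep the best one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Let $m=|S|$, and let $y_1\ge\dots\ge y_m$ be the values of $h/r_\ell$ on $S$. For $1\le k\le m/2$, let $u_k=y_k-y_{m+1-k}$. A median $\bar y$ lies between $y_k$ and $y_{m+1-k}$ for every such $k$. Therefore
\[
\frac\delta{16}\le\frac1m\sum_i(y_i-\bar y)^2\le\frac1m\sum_{k\le m/2}u_k^2 .
\]
Since $\frac1m\sum_{k\le m}(m/k)^{2/3}\le3$, some $k\le m/2$ has $u_k^2\ge\frac\delta{48}(m/k)^{2/3}$.

Let $O_+$ and $O_-$ be the first and the last $\lceil k/2\rceil$ points in the sorted order. Then $\eps\ge k/(2m)$, and the gap between the tails, in units of $r_\ell$, is at least
\[
u_k\ge\sqrt{\gamma/1536}\;(2\eps)^{-1/3}\ge\frac{\sqrt\gamma}{70}\,\eps^{-1/3}.
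\]
This is \eqref{eq:gap}. The remainder is empty if $m=2$. It has $m-2\ge m/3$ points if $3\le m\le5$, and at least $m/2-1\ge m/3$ points if $m\ge6$.
\end{proof}

\end{document}
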